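# Noise Injection: Counting Local Minima

Claude

*Autonomous unpublished manuscript*

**Adding gaussian noise to the inputs of a neural network has long been thought to remove spurious local minima. A proof faces two obstacles: the noise acts on the inputs while the minima live in weight space, and the averaged cost is an integral, to which the usual finiteness theorems do not apply. This article quantifies the effect for networks of any depth. Consider a network with $W$ unrestricted weights and bounded output, any sample in a ball of radius $R$, and noise of standard deviation $\sigma$. The number of minima of depth at least $\delta$ is at most $\min(1/\delta,\,1+R/\sigma)^W$, up to a power of $\log(1/\delta)$, and this order is attained. When a weight decay with a slightly random center is added, a similar bound holds for all critical points. The local minima computed from a large sample are then in one-to-one correspondence with those of the expected cost, whatever the sampling law. The last two results cover ReLU networks, for which both fail under weight decay alone.**

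## 1 Introduction

Let $f(w,x)$ be the output of a network with fixed architecture, weights $w\in\mathbb R^W$, and input $x\in\mathbb R^d$. Given a sample $(x^i,y^i)_{i\le \ell}$, ordinary training minimizes

$$C_{emp}(w)=\frac1\ell\sum_{i=1}^{\ell}\big(f(w,x^i)-y^i\big)^2. \tag{1.1}$$

Training with noise injection (NI) minimizes instead

$$C_{NI}(w)=\frac1\ell\sum_{i=1}^{\ell}\mathbb E_\eta\big(f(w,x^i+\eta)-y^i\big)^2,\qquad \eta\sim\mathcal N(0,\sigma^2I). \tag{1.2}$$

Throughout, $|x^i|\le R$ and $|y^i|\le 1$. We write $\rho=1+R/\sigma$, with $\rho=\infty$ when $\sigma=0$.

Even for a single neuron, $C_{emp}$ can have $\lfloor \ell/d\rfloor^d$ local minima (Auer, Herbster, & Warmuth, 1996). Sontag (1996) bounded the number of its nondegenerate critical points for sigmoidal networks, by a quantity at least exponential in $\ell$. Grandvalet, Canu, and Boucheron (1997) showed that these points persist under small noise. They pointed out that Sontag's argument does not reach $C_{NI}$ because of the integral, and they mentioned experiments in which noise appeared to suppress spurious minima. They also left open the comparison of penalization alone with penalization combined with NI. Two questions arise: How many minima can survive a given amount of noise? Does noise do anything to the cost surface that weight decay cannot do?

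Three lines of later work come close. The first counts deep minima using smoothness. A Lipschitz function has $O(\delta^{-W})$ minima of depth $\delta$ (Cohen-Steiner, Edelsbrunner, Harer, & Mileyko, 2010), and a function with $s$ bounded derivatives has $O(\delta^{-W/s})$ (Buhovsky et al., 2022). These results need a compact domain and bounds on derivatives in $w$. NI supplies neither, and for a deep ReLU network $C_{NI}$ still has kinks. The second line uses the tameness of integrals of globally subanalytic functions (Cluckers & Miller, 2011; Bolte, Le, & Pauwels, 2023). It excludes the gaussian kernel and gives no bound uniform over samples. The third matches empirical with expected critical points, assuming a smooth loss and a nondegenerate expected cost (Mei, Bai, & Montanari, 2018). For nonsmooth losses such a transfer can fail (Wang, Díaz, & Jiang, 2026).

The approach taken here does not require $C_{NI}$ to be tame. We cover weight space by about $\rho^W$ pieces, on each of which $C_{NI}$ is within $2^{-k}$ of a tame function whose complexity is polynomial in $k$ (see section 2). The main outside tool is the parametrization lemma of Binyamini, Novikov, and Zak (2024). Three results follow.

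- The number of minima of depth $\delta$ is at most $\min(1/\delta,\rho)^W$ up to logarithms, for every sample size, and this is sharp (see section 3). Noise thus cuts off the power law $\delta^{-W}$ at depth $1/\rho$.
- With weight decay of strength $\lambda$ toward a random center, the expected number of *all* critical points is at most $\rho^W$ up to logarithms (see section 4.2). Without noise it can grow like $1/\lambda$.
- In the same setting, a large sample neither creates nor destroys local minima (see section 4.3). Without noise this fails at every sample size (see section 4.4).

## 2 Tame Approximations

**2.1 Networks and Simple Sets.** A Pfaffian chain is a finite sequence of analytic functions on $\mathbb R^n$ in which every partial derivative of a term is a polynomial in the variables, that term, and the earlier terms. A Pfaffian function is a polynomial in the variables and the terms of a chain.

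Call a function *piecewise Pfaffian* if $\mathbb R^n$ has a finite partition into sets $E_j$, defined by finitely many Pfaffian equations and inequalities, such that the function agrees on each $E_j$ with a Pfaffian function $F_j$.

**Assumption 1.** The function $f$ is piecewise Pfaffian on $\mathbb R^W\times\mathbb R^d$.

This assumption is in force throughout. The class is closed under sums, products, and composition. It contains all networks built from logistic, tanh, gaussian, softplus, GELU, threshold, or piecewise polynomial units, with or without max pooling and softmax attention.

For a probability measure $\mu$ on $\{|x|\le R\}\times[-1,1]$, let $C_\mu$ be the cost 1.2 with the sample average replaced by integration against $\mu$. For $\sigma>0$, with $\gamma_\sigma$ the density of $\eta$,

$$C_\mu(w)=\int \big(f^2p_0-2fp_1\big)\,dx+\int y^2d\mu,\qquad p_j(x)=\int y^j\gamma_\sigma(x-x')\,d\mu(x',y). \tag{2.1}$$

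The letter $K$ and the symbol $O(\cdot)$ refer to constants that depend only on the architecture and may change from line to line. For an integer $k\ge2$, $\mathrm{poly}(k)$ denotes a quantity bounded by $k^K$. Logarithms are in base 2.

We use the basic facts on o-minimal structures and cylindrical cell decompositions (van den Dries, 1998). Sets definable from Pfaffian functions restricted to bounded boxes carry two measures of complexity, a *format* and a *degree*, analogous to the number of variables and the degree of a polynomial. Call such a set *simple* if its format is $O(1)$ and its degree is $\mathrm{poly}(k)$. A map is simple if its graph is. Only the following properties are needed.

**Theorem 2.1 (Binyamini & Vorobjov, 2022; Binyamini et al., 2024).**

*(a) A polynomial of degree $\mathrm{poly}(k)$ in $O(1)$ variables is simple, whatever its coefficients. The restriction of a fixed piecewise Pfaffian function to a bounded box is simple, whatever the box. Complements and projections of simple sets are simple. So are unions and intersections of $\mathrm{poly}(k)$ simple sets.*

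*(b) Any $\mathrm{poly}(k)$ simple sets admit a compatible cylindrical decomposition into $\mathrm{poly}(k)$ simple cells. In particular, a simple set has $\mathrm{poly}(k)$ connected components, and a simple family of nonempty sets has a simple choice function.*

*(c) A derivative of order $r\le\mathrm{poly}(k)$ of a simple function is simple, on the open set where the function is $C^r$.*

*(d) Let $Q\subset\mathbb R^W$ be a bounded open box and let $\Phi:Q\to[0,1]^n$ have simple coordinates. Let $n,r\le\mathrm{poly}(k)$. There are $\mathrm{poly}(k)$ maps from $(0,1)^W$ into $\Phi(Q)$, with all derivatives of order at most $r$ bounded by 1, whose images come within $2^{-r}$ of every point of $\Phi(Q)$ in the maximum norm.*

In the numbering of arXiv:2202.05305, parts (a) to (c) are in sections 2 and 3 and the proof of corollary 1, and part (d) is lemma 13 after rescaling. Each use of the theorem may enlarge the constants, so we nest only a bounded number of uses.

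The theorem does not say that a *sum* of $\mathrm{poly}(k)$ simple functions is simple. A quadrature formula alone is therefore not enough.

**2.2 A Cubature That Moves with the Weights.** We first deal with one input variable. In this subsection, $\Lambda$ is a simple set of parameters.

**Observation 2.1.** Consider $\mathrm{poly}(k)$ simple functions $g_i:\Lambda\times[0,1]\to[0,1]$, and let $2\le r\le\mathrm{poly}(k)$. There are $\mathrm{poly}(k)$ pairs of simple functions $\alpha_j\le\beta_j$ from $\Lambda$ to $[0,1]$ such that, for every $z\in\Lambda$:

1. the intervals $[\alpha_j(z),\beta_j(z)]$ have disjoint interiors and total length at least $1-2^{-r}$;
2. on each of them, every $g_i(z,\cdot)$ is within $2^{-r}$ of a polynomial of degree less than $r$.

**Proof.** We first construct simple functions $0=c_0\le\dots\le c_N=1$ on $\Lambda$, with $N=\mathrm{poly}(k)$, such that strictly between consecutive ones each $g_i(z,\cdot)$ is $C^{r+1}$ and each of its derivatives up to that order has constant sign.

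Use induction on $\dim\Lambda$. Decompose $\Lambda$ into cells. A coordinate projection identifies each cell with an open cell, so we may assume that $\Lambda$ is open. Decompose $\Lambda\times(0,1)$ compatibly with the domains and sign sets of the derivatives of order at most $r+1$ in the last variable. These domains are dense, so they contain all open cells. Over an open cell of the base, take for the $c_j$ the walls of the cells above it. The other base cells have lower dimension and are handled by induction. The recursion has bounded depth. Gluing the pieces, with repetitions where needed, gives the $c_j$.

Rescale an interval $(c_{j-1},c_j)$ to $(0,1)$, and let $h$ be one of the rescaled functions. For $m\le r$ and any $M>0$, we have $|h^{(m)}|\le M^m$ at distance more than $m/M$ from the endpoints (Binyamini et al., 2024, lemma 18). This follows by induction on $m$: the function $|h^{(m+1)}|$ is monotone, and one integrates it over a length $1/M$ in the direction in which it increases, using that $h^{(m)}$ has constant sign. Hence $|h^{(r)}|\le (r/t)^r$ at distance $t$ from the endpoints.

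Cut $[2^{-r-1},1-2^{-r-1}]$ into $O(r^2)$ intervals, each of length at most $1/(2r)$ times its distance from $\{0,1\}$. On each of them the Taylor remainder of order $r$ is at most $2^{-r}$. Their images in the intervals $(c_{j-1},c_j)$ are the required intervals. ∎

Call a function on $\Lambda\times[0,1]^d$ *separated* if it has the form $\sum_\nu\phi_\nu(z)V_\nu(v)$ with $\mathrm{poly}(k)$ terms, where the *coefficients* $\phi_\nu:\Lambda\to[0,1]$ are simple and the $V_\nu$ are real polynomials with $\sum_\nu|V_\nu|\le\mathrm{poly}(k)$ on $[0,1]^d$.

**Observation 2.2.** Let $g:\Lambda\times[0,1]^d\to[0,1]$ be simple. There are $\mathrm{poly}(k)$ separated functions $A_j$, and maps $X_j$ into $\mathbb R^d$ with separated coordinates, such that

$$\left|\int_{[0,1]^d}g(z,x)p(x)\,dx-\sum_j\int_{[0,1]^d}A_j(z,v)\,p\big(X_j(z,v)\big)\,dv\right|\le2^{-k} \tag{2.2}$$

for every $z\in\Lambda$ and every 1-Lipschitz function $p:\mathbb R^d\to[-1,1]$.

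**Proof.** For $d=0$, take $A=g$. For $d\ge1$, regard $(z,x_1)$ as the parameter and apply the induction hypothesis with accuracy $2^{-k-1}$. The integral is replaced by

$$\sum_j\int_0^1\!\!\int A_j(z,x_1,v')\,p\big(x_1,X_j(z,x_1,v')\big)\,dv'\,dx_1 .$$

Apply observation 2.1 to all the coefficients $\phi(z,x_1)$, and discard the values of $x_1$ not covered. On each interval, substitute $x_1=\alpha+v_1(\beta-\alpha)$. Replace each coefficient by its interpolant in $v_1$ at the $r$ Chebyshev nodes $t_\nu$ of $[0,1]$.

The Lagrange polynomials $\mathcal L_\nu$ satisfy $\sum|\mathcal L_\nu|\le r$, so each coefficient changes by at most $(1+r)2^{-r}$. The total new error is at most $\mathrm{poly}(k)(1+r)2^{-r}$, where the first factor does not depend on $r$. It is below $2^{-k-1}$ for $r=Kk$.

Put $x_\nu=\alpha+t_\nu(\beta-\alpha)$. The new coefficients are $(\beta-\alpha)\phi(z,x_\nu)$ for $A$, $\phi(z,x_\nu)$ for the old coordinates of $X$, and $x_\nu$ for its new first coordinate. All are simple, with values in $[0,1]$. The new polynomials are $\mathcal L_\nu(v_1)V(v')$ and $\mathcal L_\nu(v_1)$. ∎

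**2.3 Approximating the Perturbed Cost.** Let $g_0,g_1$ be vector-valued maps with piecewise Pfaffian coordinates, and set

$$G(w)=\int\big(g_0(w,x)p_0(x)+g_1(w,x)p_1(x)\big)\,dx. \tag{2.3}$$

In the next statement, constants depend only on $g_0$, $g_1$, and the exponent $\kappa$.

**Theorem 2.2.** *Let $\sigma>0$, let $2^k\ge\rho$, and let $Q\subset\mathbb R^W$ be a bounded open box. Suppose that*

$$|g_0|,\ |g_1|\le 2^k\Big(1+\frac{|x|}{R+\sigma}\Big)^\kappa\quad\text{on }Q\times\mathbb R^d .$$

*Then $Q$ is the union of at most $\rho^W\mathrm{poly}(k)$ simple sets $\Omega_i$, each carrying a simple map $h_i$ with $|G-h_i|\le2^{-k}$ on $\Omega_i$.*

**Proof.** *Step 1: reduction to an entire function of finitely many coefficients.* Let $Z$ be a standard gaussian vector and $T=R+K\sigma\sqrt k$. Since $|p_1|\le p_0$, the part of equation 2.3 outside $[-T,T]^d$ is at most

$$2^{k+1}\,\mathbb E\big[(2+|Z|)^\kappa\,;\,|Z|>K\sqrt k\big]\le2^{-k-2}.$$

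Rescale this cube to $[0,1]^d$. Each $p_j$ becomes a signed mixture, of total mass at most 1, of gaussian densities with standard deviation $s=\sigma/2T$. Here $1\le1/s\le K\rho\sqrt k$. Thus $p_j$ is entire and

$$|p_j(\zeta)|\le s^{-d}\exp\big(|\mathrm{Im}\,\zeta|^2/2s^2\big),\qquad \zeta\in\mathbb C^d. \tag{2.4}$$

On $\mathbb R^d$, both $p_j$ and its gradient are bounded by $2^{O(k)}$. On the cube, each coordinate of $g_j$ is $2^{O(k)}$ times a difference of two simple functions with values in $[0,1]$.

Apply observation 2.2 to these functions, with $Kk$ in place of $k$. Collect all the coefficients in one map $\Phi:Q\to[0,1]^n$, where $n=\mathrm{poly}(k)$. We obtain

$$|G(w)-\Psi(\Phi(w))|\le2^{-k-1}. \tag{2.5}$$

Each coordinate of $\Psi(\phi)$ is a sum of $\mathrm{poly}(k)$ terms

$$\pm2^{O(k)}\int A(\phi,v)\,p_j\big(X(\phi,v)\big)\,dv,$$

where $A$ and $X$ are *linear* in $\phi$, with real coefficients and norm $\mathrm{poly}(k)$. So $\Psi$ is entire. By equation 2.4, there is $\theta\le1$ with $1/\theta\le\rho\,\mathrm{poly}(k)$ such that

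$$|\Psi(\phi)|\le2^{O(k)}\quad\text{when }|\phi|_\infty\le4\text{ and }|\mathrm{Im}\,\phi|_\infty\le\theta. \tag{2.6}$$

By Cauchy's inequality, $\Psi$ is $2^{O(k)}$-Lipschitz on $[-2,2]^n$.

*Step 2: parametrizing the coefficients.* Apply theorem 2.1(d) to $\Phi$, with $r\ge eW$. Replace each of the maps it provides by its Taylor polynomial $P$ of degree $r-1$ at the center of the cube. The error is at most $(W/2)^r/r!\le2^{-r}$. Hence every $\Phi(w)$ is within $2^{1-r}$ of some $P(u)$ with $u\in[0,1]^W$, and $|P|_\infty\le2$ on that cube. Choose $r=Kk$ so that a displacement of $2^{1-r}$ within $[-2,2]^n$ changes $\Psi$ by at most $2^{-k-2}$.

The Taylor coefficient of $P$ with multi-index $\alpha$ is bounded by $1/\alpha!$. The first derivatives of $P$ are therefore bounded by $e^{2W}$ on the complex polydisc of radius 2 about the center.

Cut $[0,1]^W$ into $O(\theta^{-W})$ subcubes $I$ of side at most $c\theta$, where $c>0$ is small and depends only on $W$. Then $P$ maps the polydisc of radius $c\theta$ about the center of $I$ into the region of equation 2.6. As $I$ lies in the concentric polydisc of half that radius, a Taylor polynomial $H$ of degree $Kk$ satisfies $|\Psi\circ P-H|\le2^{-k-2}$ on $I$.

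*Step 3: returning to weight space.* For each pair $(P,I)$, the set

$$\{(w,u)\in Q\times I:\ |\Phi(w)-P(u)|_\infty\le2^{1-r}\}$$

is an intersection of $n$ simple subsets of $\mathbb R^{2W}$, so it is simple. Let $\Omega$ be its projection to $Q$, let $u(w)$ be a simple choice function, and put $h(w)=H(u(w))$. The three errors add up to at most $2^{-k}$. The sets $\Omega$ cover $Q$, and there are at most $\rho^W\mathrm{poly}(k)$ of them. ∎

**Remark.** The map $\Phi$ contains all the irregularity of the network and does not depend on $\mu$. The sample enters only through $\Psi$, which the heat kernel makes analytic on a strip of known width. This is why $\ell$ disappears from the bounds.

## 3 Noise Injection and Deep Minima

**3.1 An Upper Bound for All Samples.** Let $C$ be a function on $\mathbb R^W$. Say that $w$ and $w'$ are *$\delta$-separated* if every continuous path between them has a point where

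$$C\ge\max\big(C(w),C(w')\big)+\delta .$$

Let $N_\delta(C)$ be the largest number of pairwise $\delta$-separated points. For a coercive Morse function with distinct critical values, this counts the local minima from which no lower point can be reached without first climbing by $\delta$. It is the usual depth count of persistent homology. In general it also counts flat valleys and valleys that run off to infinity.

**Theorem 3.1.** *Suppose that $|f|\le1$. For all $R>0$, $\sigma\ge0$, $0<\delta\le1/2$, and every $\mu$,*

$$N_\delta(C_\mu)\le K\,\min\Big(\frac1\delta,\ 1+\frac R\sigma\Big)^{W}\Big(\log\frac2\delta\Big)^K. \tag{3.1}$$

**Proof.** *The bound in $\rho$.* Suppose that $\rho\le1/\delta$, and take $k=\lceil\log(4/\delta)\rceil$. Given finitely many $\delta$-separated points, choose a box $Q$ containing them. Theorem 2.2 applied to equation 2.1 gives sets $\Omega_i$ and functions $h_i$ within $\delta/4$ of $C_\mu$. The constants do not depend on $Q$.

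Decompose each set $\{(h_i(w),w):w\in\Omega_i\}$ into cylindrical cells, with the value as first coordinate. There are at most $\rho^W\mathrm{poly}(k)$ cells in all. A cell is homeomorphic to the product of its first projection with an open cube, by a map that preserves the first coordinate. Two of its points $(h_i(w),w)$ and $(h_i(w'),w')$ are therefore joined by a path in the cell along which $h_i\le\max(h_i(w),h_i(w'))$. Along that path,

$$C_\mu\le\max\big(C_\mu(w),C_\mu(w')\big)+\delta/2.$$

Each cell thus accounts for at most one of the given points.

*The bound in $1/\delta$.* This part holds for every $\sigma\ge0$. Let

$$T_w=\{(x,y,t):(f(w,x)-y)^2>t\}.$$

Then $C_\mu(w)=4\,\mathbb P(T_w)$, where $\mathbb P$ is the law of $(x+\eta,y,t)$ with $(x,y)\sim\mu$ and $t$ independent and uniform on $[0,4]$.

Pfaffian functions generate an o-minimal structure (Wilkie, 1999), so the symmetric differences $T_w\triangle T_{w'}$ form a class of finite VC dimension. By the $\varepsilon$-net theorem (Haussler & Welzl, 1987), some set of $n\le K\delta^{-1}\log(2/\delta)$ points meets every such difference of probability at least $\delta/4$.

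Each net point $\omega$ defines a set $\{w:\omega\in T_w\}$. Any $n$ members of a fixed definable family cut $\mathbb R^W$ into at most $Kn^W$ path-connected regions (Basu, 2010, theorem 2.1). Basu's statement concerns closed families; it applies because every definable set is a Boolean combination of closed ones. On each region $C_\mu$ varies by less than $\delta$, so $N_\delta\le Kn^W$. ∎

**Remark 1.** The proof applies to any bounded piecewise Pfaffian loss with finitely many labels, using one density $p_j$ per label. The classification error is an example.

**Remark 2.** In practice each input is replaced by $m$ noisy copies. The losses form a bounded VC class, so with probability $1-\alpha$ the resulting cost $C'$ is uniformly within $K\sqrt{\log(2/\alpha)/(m\ell)}$ of $C_{NI}$. When this is at most $\delta/4$, we have $N_\delta(C')\le N_{\delta/2}(C_{NI})$, and equation 3.1 holds for $C'$.

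**3.2 Sharpness.** A single unit attains both regimes of equation 3.1.

**Observation 3.1.** Let $f(w,x)=\mathbf 1\{x_0\ge\sum_{j=1}^Ww_jx_j\}$ on inputs in $\mathbb R^{W+1}$. For all $R,\sigma,\delta$, some sample has $N_\delta\ge c\min(1/\delta,\rho)^W$, where $c>0$ depends only on $W$.

**Proof.** Put $t_i=(2i-1)/(4n)$ for $1\le i\le2n$. Take the $2nW$ inputs $\frac R2(t_ie_0+e_j)$, labeled 1 for odd $i$ and 0 for even $i$.

The perturbed output is 1 exactly when $t_i\ge w_j+\zeta$, where $\zeta$ is a centered gaussian of standard deviation $(2\sigma/R)\sqrt{1+|w|^2}$. Let $\mathcal O=\bigcup_{i\le n}(t_{2i-1},t_{2i}]$. For fixed $j$, a threshold $t$ makes $n+\mathbf 1_{\mathcal O}(t)$ errors. Hence

$$C_{NI}(w)=\frac12+\frac1{2nW}\sum_{j=1}^W\mathbb P(w_j+\zeta\in\mathcal O).$$

If $n\le c'R/\sigma$ with $c'$ small, then $\mathbb P\big(|\zeta|\ge1/(4n)\big)\le\varepsilon:=1/(2W+2)$ throughout $[0,1]^W$.

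At a point of the grid $\{1/n,\dots,(n-1)/n\}^W$, the sum is at most $W\varepsilon$. On the boundary of the cube of side $1/n$ centered there, it is at least $1-\varepsilon$. The $(n-1)^W$ grid points are therefore $1/(4nW)$-separated. Take the largest $n\le\min\big(c'R/\sigma,\ 1/(4W\delta)\big)$. If $n<2$, use $N_\delta\ge1$. ∎

**Remark.** Some dependence on $\delta$ remains at every noise level. Let $f(w,x)=\mathbf 1\{x\ge w\}$ on the line. For $0\le i\le n$, take $\binom ni$ copies of the input $ih$ with label $i \bmod 2$. Up to an additive constant, $C_{NI}$ is then a multiple of an $n$th finite difference of the gaussian distribution function. After normalization, it converges uniformly as $h\to0$ to the $n$th derivative, which has $n$ alternating strict extrema. So $N_\delta\ge\lfloor n/2\rfloor$ for suitable $h$ and $\delta>0$.

## 4 Noise Injection and Weight Decay

**4.1 Critical Points as Preimages.** We now drop the depth threshold and count every critical point of

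$$J_{\mu,a}(w)=C_\mu(w)+\lambda|w-a|^2,\qquad a\sim\mathcal N(0,\tau^2I), \tag{4.1}$$

in the box $Q=(-B,B)^W$. The center $a$ is independent of the sample. It may be the random initialization or a tiny perturbation of the origin. A point is *critical* if its Clarke subdifferential $\partial J$ contains 0 (Clarke, 1983). Every local minimum is critical.

**Assumption 2.** The function $f$ is continuous and the sets $E_j$ are semialgebraic. On each $E_j$, both $|F_j|$ and $|\nabla_wF_j|$ are at most $K(1+|w|+|x|)^K$.

This holds for logistic, tanh, softplus, GELU, and softmax networks. It also holds for ReLU and other continuous piecewise polynomial networks, possibly followed by smooth layers of those kinds. The output need not be bounded. In the rest of this section, assumption 2 is in force, and $\sigma>0$ except in section 4.4.

Let $D=\nabla_wF_j$ on $E_j$, and let

$$G(w)=2\int(fp_0-p_1)\,D\,dx \tag{4.2}$$

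be the average backpropagated gradient. The next statement is an averaged form of the projection formula of Bolte, Daniilidis, Lewis, and Shiota (2007).

**Observation 4.1.** There is a finite partition of $\mathbb R^W$ into semialgebraic $C^1$ cells $S$, independent of $\mu$ and $\sigma$, such that $G$ is continuous on each $S$ and

$$\partial C_\mu(w)\subset G(w)+(T_wS)^\perp\qquad\text{for }w\in S.$$

**Proof.** Take a semialgebraic $C^1$ cylindrical decomposition of $\mathbb R^W\times\mathbb R^d$ compatible with the sets $E_j$ and their closures. Let $S$ be a cell of the base and $w\in S$. For almost every $x$, the point $(w,x)$ lies in a cell $E$ that is open in $S\times\mathbb R^d$. Say $E\subset E_i$. Both $f$ and $D$ are continuous on $E$, so $G$ is continuous on $S$ by dominated convergence.

Near $w$, the function $f(\cdot,x)$ is a continuous selection among those $F_j(\cdot,x)$ for which $(w,x)\in\overline{E_j}$. Its subdifferential lies in the convex hull of their gradients. For such a $j$, compatibility gives $E\subset\overline{E_j}$, so $F_j=f=F_i$ on $E$ by continuity. Hence $\nabla_wF_j-\nabla_wF_i$ is normal to $S$, and

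$$\partial_wf(w,x)\subset D(w,x)+(T_wS)^\perp.$$

The local Lipschitz constant of $f(\cdot,x)$ grows polynomially in $x$. The subdifferential of the integral 2.1 is therefore contained in the integral of the subdifferentials (Clarke, 1983, theorem 2.7.2). ∎

Up to the order of coordinates, each $S\cap Q$ is the graph of a semialgebraic $C^1$ map $\psi$ over an open set $U_S$. Let $\mathcal X$ be the disjoint union of the open sets $U_S\times\mathbb R^{W-\dim S}\subset\mathbb R^W$. For $z=(u,\xi)\in\mathcal X$, put

$$\pi(z)=(u,\psi(u)),\qquad \Gamma(z)=G(\pi(z))+2\lambda\pi(z)+\big(-\psi'(u)^T\xi,\ \xi\big). \tag{4.3}$$

The last term runs exactly once over the normal space of $S$. Thus $\Gamma$ is continuous, and $\pi$ is injective on each fiber of $\Gamma$. With $b=2\lambda a$, every critical point of $J_{\mu,a}$ in $Q$ belongs to $\pi(\Gamma^{-1}(b))$.

**4.2 Counting All Critical Points.** A generic linear perturbation of a semialgebraic function has boundedly many critical points (Drusvyatskiy, Ioffe, & Lewis, 2016). Here only approximations of $\Gamma$ are available, and a single approximation says nothing about the number of exact solutions. We therefore use all accuracies at once. Set

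$$L=\log\Big(4+B+R+\sigma+\frac1\sigma+\frac1{\lambda\tau}\Big).$$

**Theorem 4.1.** *For every $\mu$ and every integer $m\ge L$, with probability at least $1-2^{-m}$, the cost $J_{\mu,a}$ has at most $K\rho^Wm^K$ critical points in $Q$. In particular, their expected number is at most $K\rho^WL^K$.*

**Proof.** Write $\delta_k=2^{-k}$. For $k\ge KL$, theorem 2.2 applies to equation 4.2. Intersect its sets $\Omega_i$ with the cells $S$ and with the $k^W$ cubes of a regular grid on $Q$, and pull them back by $\pi$. This covers $\mathcal X$ by at most $\rho^W\mathrm{poly}(k)$ simple pieces. Each piece carries a simple map $h$ with $|h-\Gamma|\le\delta_k$, and its image under $\pi$ has diameter at most $2B\sqrt W/k$.

*Sheets.* For each piece, take a cylindrical decomposition of $\mathbb R^W\times\mathbb R^W$ compatible with $\{(h(z),z)\}$. Let $\Sigma$ be the union of the base cells that are not open. It is closed, simple, and has measure zero. Say that $b$ is *$k$-good* if its distance from each of these sets $\Sigma$ exceeds $10\delta_k$. By observation A.1 in the appendix,

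$$\mathbb P(b\text{ is not }k\text{-good})\le\rho^W\mathrm{poly}(k)\,\frac{2^{-k}}{\lambda\tau}. \tag{4.4}$$

Suppose that $b$ is $k$-good, and let $\mathcal B_k$ be the closed ball of radius $10\delta_k$ about $b$. It lies in an open base cell of each decomposition. The set $\{(h(z),z)\}$ has dimension at most $W$, so above this cell it consists of graphs of continuous maps $e$ with $h(e(b'))=b'$.

Call the restrictions $e:\mathcal B_k\to\mathcal X$, and also their images, *$k$-sheets*. There are at most $\rho^W\mathrm{poly}(k)$ of them. Each is continuous and injective, and

$$|\Gamma(e(b'))-b'|\le\delta_k\qquad\text{for }b'\in\mathcal B_k. \tag{4.5}$$

Sheets have two properties.

(i) *A path in $\mathcal X$ along which $|\Gamma-b|\le8\delta_k$ lies in a single $k$-sheet.* Its starting point $z$ belongs to some piece, and $h(z)\in\mathcal B_k$, so $z$ lies on a sheet $e$. The set of times at which the path is in the compact set $e(\mathcal B_k)$ is closed. At such a time the path is at a point $e(b')$ with $|b'-b|\le9\delta_k$, by equation 4.5. By invariance of domain, $e$ maps the interior of $\mathcal B_k$ onto an open set. The set of times is therefore also open.

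(ii) *Two points of one $k$-sheet at which $|\Gamma-b|\le\delta_k$ are joined by a path along which $|\Gamma-b|\le3\delta_k$.* They are images under $e$ of two points within $2\delta_k$ of $b$. Take the image of the segment between these.

*Passing from one accuracy to the next.* Suppose that $b$ is $j$-good for all $j\ge k$. Let $z,z'\in\Gamma^{-1}(b)$ lie on one $k$-sheet. By (ii), they are joined by a path along which $|\Gamma-b|\le6\delta_{k+1}$. By (i), they lie on one $(k+1)$-sheet. By induction, they lie on one $j$-sheet for every $j\ge k$.

Hence $|\pi(z)-\pi(z')|\le2B\sqrt W/j$ for all such $j$. So $\pi(z)=\pi(z')$, and $z=z'$. This proves:

(iii) *If $b$ is $j$-good for all $j\ge k$, each $k$-sheet contains at most one point of $\Gamma^{-1}(b)$.*

Every point of $\Gamma^{-1}(b)$ lies on a $k$-sheet, so there are at most $\rho^W\mathrm{poly}(k)$ such points. Finally, $\rho\le2^{2L}$ and $1/(\lambda\tau)\le2^L$. For $k=Km$, the sum of the bounds 4.4 over all $j\ge k$ is thus at most $2^{-m}$. ∎

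**Remark.** The box is a mild restriction. All points with $J_{\mu,a}(w)\le J_{\mu,a}(a)$ lie within $\sqrt{C_\mu(a)/\lambda}$ of $a$, and $B$ enters only through its logarithm.

**4.3 Sampling Creates No Minima.** Say that two laws are *$\varepsilon$-matched* at $a$ if there is a bijection between the local minima in $Q$ of their costs 4.1 that moves each minimum by at most $\varepsilon$. Let $\mu_\ell$ be the empirical measure of $\ell$ independent draws from $\mu$.

**Theorem 4.2.** *Fix $R,\sigma,\lambda,\tau,B>0$. For every $\varepsilon>0$ there is $\ell_0$ such that, for all $\ell\ge\ell_0$ and all $\mu$, the laws $\mu_\ell$ and $\mu$ are $\varepsilon$-matched with probability at least $1-\varepsilon$ over the sample and $a$. Moreover, the expected absolute difference between their numbers of local minima in $Q$ tends to 0, uniformly in $\mu$.*

**Proof.** We first show that if $\nu_n\to\mu$ weakly, then $\nu_n$ and $\mu$ are $\varepsilon$-matched with probability tending to 1. Write $J_n,\Gamma_n$ for the objects attached to $\nu_n$, and $J,\Gamma$ for those attached to $\mu$.

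The functions $p_0,p_1$ of $\nu_n$ converge pointwise to those of $\mu$. They are dominated by $\sup_{|x'|\le R}\gamma_\sigma(x-x')$. Hence $\Gamma_n-\Gamma\to0$ uniformly, and $J_n-J\to0$ on $Q$, both uniformly and in Lipschitz constant.

It suffices to prove the claim along a subsequence of any given subsequence. We may thus assume that $|\Gamma_n-\Gamma|\le\delta_n$. By equation 4.4 and the Borel-Cantelli lemma, almost every $b$ has the following property: for all large $n$, it is $j$-good for both $\Gamma$ and $\Gamma_n$, for every $j\ge n$. Fix such a $b$ and a large $n$.

Let $z\in\Gamma_n^{-1}(b)$. Since $|\Gamma(z)-b|\le\delta_n$, the point $z$ lies on an $n$-sheet $e$ of $\Gamma$. By equation 4.5, the continuous map $b'\mapsto b+b'-\Gamma(e(b'))$ sends $\mathcal B_n$ into itself. Brouwer's theorem gives a point $z^*\in\Gamma^{-1}(b)$ on the same sheet.

The map $z\mapsto z^*$ is injective. Indeed, by (ii), two points with the same image are joined through it by a path along which $|\Gamma-b|\le3\delta_n$, and hence $|\Gamma_n-b|\le4\delta_n$. They coincide by (i) and (iii) applied to $\Gamma_n$. We also have $|\pi(z)-\pi(z^*)|\le2B\sqrt W/n$.

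The set $\pi(\Gamma^{-1}(b))$ is finite and contains all critical points of $J$ in $Q$. Surround its points by disjoint closed balls in $Q$ of radius at most $\varepsilon$. For large $n$, every critical point of $J_n$ in $Q$ lies in one of these balls. Each ball contains at most one, whose distance from the center tends to 0.

By observation A.2, for large $n$ a ball contains a local minimum of $J_n$ exactly when its center is a local minimum of $J$. This proves the claim.

Each law therefore has a weak neighborhood whose members are $(\varepsilon/2)$-matched to it with probability at least $1-\varepsilon/4$. The space of laws is compact and metrizable. Any two sufficiently close laws lie in one such neighborhood, and so are $\varepsilon$-matched with probability at least $1-\varepsilon/2$. Since the data lie in a compact set, the distance from $\mu_\ell$ to $\mu$ tends to 0 in probability, uniformly in $\mu$. This gives $\ell_0$.

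The last assertion follows because theorem 4.1 makes the counts uniformly integrable. ∎

**4.4 Penalization Alone.** Neither theorem survives without noise. Take $f(w,x)=|x-w|$ on the line, which is a sum of two ReLU units, with $R=1$ and $B=6$.

**Observation 4.2.** Let $\sigma=0$.

1. For each $\lambda<1/4$, some sample gives at least $1/(2\lambda)-2$ local minima whenever $|a|\le1$.
2. Let $x$ be uniform on $[-1,1]$ and let $y$ be an independent random sign. The expected penalized cost has one local minimum. Yet the expected difference in theorem 4.2 is bounded below by a positive constant independent of $\ell$.

**Proof.** Away from the inputs, the derivative of the penalized empirical cost is $\chi(w)-b$, where

$$\chi(w)=2(1+\lambda)w-\frac2\ell\sum_ix^i-\frac2\ell\sum_iy^i\,\mathrm{sign}(w-x^i).$$

For part 1, take $x^i=-1+(2i-1)/\ell$ and $y^i=1$. Across each of the $\ell-1$ gaps between inputs, $C_{emp}'$ increases from $-2/\ell$ to $2/\ell$. The penalty changes the derivative by at most $4\lambda$. So every gap contains a local minimum when $\ell<1/(2\lambda)$. Take the largest such $\ell$.

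For part 2, the expected cost is $w^2+4/3+\lambda(w-a)^2$. At an input with $y^i=1$, the function $\chi$ jumps down across an interval of length $4/\ell$ contained in $[-6-2\lambda,6+2\lambda]$. If $b$ falls inside that interval, $x^i$ is a strict local maximum.

Let $c>0$ be the minimum of the density of $b$ on this range. The expected number of such maxima is at least $(\ell/2)(4/\ell)c=2c$. When there are $n\ge1$ of them, coercivity gives at least $n+1$ local minima. These satisfy $2(1+\lambda)|w|\le|b|+4\le 10+2\lambda$, so they lie in $[-5,5]\subset Q$. ∎

For the same network, any fixed $\sigma>0$ reduces the first count to a power of $\log(1/\lambda)$ and makes the second tend to 0.

## 5 Conclusion and Perspective

Gaussian noise on the inputs bounds the complexity of the cost surface over the whole weight space, independently of the sample size. In the worst case it leaves the minima deeper than about $\sigma/R$ in place, and beyond that depth the count grows only polylogarithmically. No smoothness prior on the network is needed for this. Combined with a very weak, randomly centered weight decay, NI controls every critical point and eliminates the minima due to sampling. Weight decay alone does neither.

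Several questions remain. The constant $K$ depends on the architecture, and the cell decompositions used here make it very large. The results thus give laws in $\delta$, $\sigma$, $\lambda$, and $\ell$ for a fixed network, not numerical guarantees for large ones. Theorem 4.2 is uniform over sampling laws but comes with no rate. The comparison with penalization concerns the cost surface and not the generalization error. Finally, we have not shown that the unpenalized $C_{NI}$ of a sigmoidal network has finitely many isolated minima. Theorem 3.1 shows only that, for bounded outputs and fixed $\rho$, the $n$th deepest has depth at most $2^{-n^c}$ for some $c>0$ and all large $n$.

## Appendix: Two Auxiliary Facts

The first fact is a classical estimate of Vitushkin type (see Yomdin & Comte, 2004).

**Observation A.1.** Let $\Sigma\subset\mathbb R^W$ be closed and of measure zero. Suppose that its intersection with every affine subspace has at most $n$ components. If $b\sim\mathcal N(0,s^2I)$, then $\mathbb P(\mathrm{dist}(b,\Sigma)\le\delta)\le Kn\delta/s$.

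**Proof.** We may assume that $\delta\le s$. Choose a grid of mesh $\delta$ with no vertex in $\Sigma$. For each closed grid cube that meets $\Sigma$, take a face of least dimension that meets $\Sigma$. This face has positive dimension, and its relative interior contains a whole component of the intersection of $\Sigma$ with its affine span.

Near a given cube of side $s$ there are at most $K(s/\delta)^{W-1}$ such spans, and each face belongs to at most $2^W$ grid cubes. The $\delta$-neighborhood of $\Sigma$ therefore has volume at most $Kn\delta s^{W-1}$ in the given cube. Over a tiling by cubes of side $s$, the maxima of the density of $b$ sum to at most $Ks^{-W}$. ∎

The second fact is a form of the stability of an isolated minimum (see Ioffe & Schwartzman, 1996).

**Observation A.2.** Let $J$ and $J_n$ be Lipschitz near a closed ball of center $w^*$ and radius $r$. Suppose that $J_n-J\to0$ uniformly and in Lipschitz constant. Suppose that $J$ has no critical point in the ball except possibly $w^*$, and that $J_n$ has at most one, whose distance from $w^*$ tends to 0. Then for large $n$, the function $J_n$ has a local minimum in the ball if and only if $w^*$ is a local minimum of $J$.

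**Proof.** A local minimum that is isolated among critical points is strict. So if $w^*$ is a local minimum of $J$, then $J>J(w^*)$ on a small sphere, and $J_n$ has a local minimum inside it for large $n$.

Conversely, suppose that $w^*$ is not a local minimum of $J$, but that $J_n$ has a local minimum $w_n$ in the ball for infinitely many $n$. Then $w_n$ is strict and $w_n\to w^*$. By upper semicontinuity of $\partial J$, there is $c>0$ such that, for large $n$, all subgradients of $J_n$ on the shell $r/2\le|w-w^*|\le r$ have norm at least $c$.

Let $M$ be a common Lipschitz constant, and choose $t<r/2$ with $2Mt<cr/4$. Pick $w'$ within $t$ of $w^*$ with $J(w')<J(w^*)$. For large $n$, we have $|w_n-w^*|\le t$ and $J_n(w')<J_n(w_n)$.

On the ball minus $w_n$, take a pseudogradient field for $J_n$ (Chang, 1981), obtained by gluing steepest descent directions with a partition of unity. It is locally Lipschitz and has norm at most 1. Along it $J_n$ decreases at a rate that is bounded below away from $w_n$ and is at least $c/2$ on the shell.

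Follow this field from a point of the segment $[w_n,w']$, where $J_n\le J_n(w_n)+2Mt$. There are three cases.

- A trajectory that crosses the shell loses at least $cr/4$, so it falls below $J_n(w_n)$ while still inside the ball.
- A trajectory cannot stay forever in the ball and away from $w_n$, since $J_n$ is bounded there.
- A trajectory that comes close enough to the strict minimum $w_n$ converges to it.

Every point of the segment is thus either attracted to $w_n$ or carried below $J_n(w_n)$. These alternatives exclude each other, and both are open conditions. The first holds at $w_n$ and the second at $w'$. This contradicts the connectedness of the segment. ∎
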